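# The Worst-Case Match Guaranteed by an Invariant Structure Has a Sharp Exponent at Every Fixed Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A pattern of $m$ distributions can be represented by its matrix of $f$-divergences, which Qiao and Minematsu proved to be invariant under invertible transformations. This raises a converse question: if two patterns have the same structure, how well can one transformation match them? We answer it in the worst case over arbitrary densities on $\mathbb R^d$, $d\ge2$, measuring a match by the average overlap of corresponding distributions. Suppose that every $k$ of the distributions can be matched exactly, so that all invariant measures of $k$ distributions agree. For fixed $k\ge2$, we prove that the guaranteed overlap has exact order $m^{-\theta_k}$, where
$$1/\theta_k=2-\Big(\sum_{j<k}1/j!\Big)^{-1}.$$
The exponents $2/3,\,5/8,\,8/13,\dots$ decrease to $e/(2e-1)$. For large $m$, we determine the guarantee up to absolute constants for all $2\le k\le m^{1/7}$. We also compare individual divergences. Bhattacharyya distance alone attains the best pairwise order $m^{-2/3}$, whereas KL-divergence guarantees only the trivial value $1/m$.

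**Index Terms:** $f$-divergence, invariant structure, invertible transformation, pattern matching, lower bound

## 1. Introduction

Differences between speakers are often modeled as transformations of an acoustic feature space. Minematsu [1] proposed to remove them by dividing an utterance into $m$ distributions, called events, and keeping only the Bhattacharyya distances between the events. Qiao and Minematsu [2, 3] showed that every $f$-divergence gives such an invariant structure, and that every invariant integration measure of two distributions has the $f$-divergence form. Utterances are then compared through their structures, with no transformation being estimated.

This procedure relies on a converse of invariance. How good a transformation must exist when two structures agree? And how much can be gained from better invariant measures, including measures of three or more events?

The closest earlier work is on the comparison of experiments [4, 5]. The $f$-divergences determine a pair of distributions up to Blackwell equivalence, and it is classical that comparison by pairs does not suffice for larger families. Divergences of several distributions are developed in [6, 7]. Nielsen and Okamura [8] recently described maximal invariants of pairs in transformation models. Approximate inclusion–exclusion [9] and bounded indistinguishability [10] study how well data of order $k$ determine the value of one given test. To our knowledge, none of these works gives a rate for the best invertible match.

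In this paper, we find that rate for arbitrary densities in dimension at least two. We construct smooth positive patterns in which every $k$ events are matched exactly by a diffeomorphism, while no diffeomorphism gives the whole patterns an average overlap above $O(m^{-\theta_k})$, for fixed $k$. The construction defeats all invariant measures of $k$ events at once, whether or not they are integrals. We also prove that it is optimal. Table 1 lists the exponents. An overlap bounded away from zero requires $k$ proportional to $m$.

**Table 1:** Exponents of the guaranteed overlap

| order $k$ | 2 | 3 | 4 | 5 | limit |
|---|---|---|---|---|---|
| $\theta_k$ | $2/3$ | $5/8$ | $8/13$ | $65/106$ | $e/(2e-1)\approx0.6127$ |

## 2. Matching score of invariant structures

Fix $d\ge2$ and $m\ge2$. A *pattern* is a sequence $P=(p_1,\dots,p_m)$ of probability densities on $\mathbb R^d$. A *transformation* is a smooth diffeomorphism $h$ of $\mathbb R^d$, and $hp$ is the density of the image of $p$. The *matching score* is
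$$S(P,Q)=\sup_h\frac1m\sum_{i=1}^m\int\min(hp_i,q_i).\tag{1}$$
Thus $1-S$ is the infimum of the average total variation error. Changing each $p_i$, or each $q_i$, by at most $\varepsilon$ in $L^1$ changes $S$ by at most $\varepsilon$.

We call $P$ and $Q$ *$k$-congruent* if, for each $I\subset[m]=\{1,\dots,m\}$ with $|I|\le k$, some transformation $h_I$ satisfies $h_Ip_i=q_i$ for all $i\in I$. Every invariant measure of at most $k$ events then takes the same values on $P$ and $Q$. Define
$$\sigma_k(m)=\inf\{S(P,Q):P,Q\text{ are }k\text{-congruent}\}.$$
No structure built from invariant measures of $k$ events can guarantee a score above $\sigma_k(m)$.

Logarithms are natural, and $c,C$ are positive absolute constants that may change between occurrences. Put
$$E_k=\sum_{j=0}^{k-1}\frac1{j!},\qquad \theta_k=\frac{E_k}{2E_k-1}.$$
For $k\ge2$ we have $3/5<\theta_k\le2/3$. For large $m$, let $L$ be the largest integer with $(L+1)!\le\log m$, so that $L\sim\log\log m/\log\log\log m$.

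**Theorem 1** *There is an absolute constant $m_0$ such that, for $m\ge m_0$, $2\le k\le m^{1/7}$ and $K=\max(1,k/L)$,*
$$c\,K^{4\theta_k-2}m^{-\theta_k}\le\sigma_k(m)\le C\,K^{4\theta_k-2}m^{-\theta_k}.\tag{2}$$
*In particular, $\sigma_k(m)=\Theta(m^{-\theta_k})$ for every fixed $k\ge2$.*

Sections 3 and 4 prove the two bounds. Both use the numbers
$$\gamma_j=\frac1{E_k}\sum_{r=j}^{k-1}\frac1{r!},\qquad 0\le j\le k.$$
They satisfy $\gamma_0=1$, $\gamma_k=0$, $1+\gamma_1=1/\theta_k$ and
$$(\gamma_1+\dots+\gamma_r)+\gamma_r-r\gamma_{r+1}=1,\qquad 0\le r<k.\tag{3}$$
Indeed, Eq. 3 holds for $r=0$. Passing from $r-1$ to $r$ changes its left side by $r(\gamma_r-\gamma_{r+1})-(\gamma_{r-1}-\gamma_r)=0$.

## 3. Calculation of a guaranteed score

A transformation can divide a small region into pieces and send them to different places. The first lemma expresses this using the semi-couplings of unbalanced transport [11]. Its approximation argument is of a standard kind [12].

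**Lemma 1** *Let $a,b\ge0$ be measurable, with $\int a(x,y)\,dy\le1$ for all $x$ and $\int b(x,y)\,dx\le1$ for all $y$. Then*
$$S(P,Q)\ge\frac1m\sum_i\iint\min\{a(x,y)p_i(x),\,b(x,y)q_i(y)\}\,dx\,dy.\tag{4}$$

**Proof** Both sides are continuous in the densities in $L^1$. We may therefore assume that the densities take constant values $p_{is},q_{is}$ on finitely many grid cubes $U_s$ and vanish elsewhere. Let $a_{st},b_{st}$ be the integrals of $a,b$ over $U_s\times U_t$. The right side of Eq. 4 is at most
$$\frac1m\sum_{i,s,t}\min(a_{st}p_{is},b_{st}q_{it}).\tag{5}$$
We have $\sum_ta_{st}\le|U_s|$ and $\sum_sb_{st}\le|U_t|$. For the pairs with $a_{st}b_{st}>0$, we can thus choose disjoint closed boxes $R_{st}$ inside $U_s$ of volume $(1-\varepsilon)a_{st}$. Likewise choose disjoint closed boxes $R'_{st}$ inside $U_t$ of volume $(1-\varepsilon)b_{st}$.

Some transformation maps every $R_{st}$ affinely onto $R'_{st}$. To obtain it, shrink the boxes of each family to tiny cubes of a common size, by flows of affine vector fields cut off near the boxes. Translate the cubes of the first family to those of the second, one at a time, along paths avoiding the others and through temporary positions if necessary. This is possible since $d\ge2$, and each motion is the flow of a cut-off translation field. Finally, undo the shrinking of the second family.

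This transformation scores at least $1-\varepsilon$ times Eq. 5. Let $\varepsilon\to0$. ∎

Taking $a=q_1(y)$ and $b=p_1(x)$ shows that $S(P,Q)\ge1/m$ for any two patterns.

We next use the regions under the graphs of the densities, as in simultaneous coupling [13]. For $t>0$, let
$$A(x,t)=\{i:p_i(x)>t\},\qquad z(x,t)=|A(x,t)|/m.$$
Let $\alpha_i$ be the law of $z$ under the probability measure $\mathbf 1\{i\in A(x,t)\}\,dx\,dt$. It is supported in $[1/m,1]$. Put $\alpha=\frac1m\sum_i\alpha_i$, and write $\alpha(F)$ for $\int F\,d\alpha$. Define $\beta_i$ and $\beta$ from $Q$ in the same way.

We say that $P$ and $Q$ have *equal overlaps up to order $k$* if
$$\int\min_{i\in I}p_i=\int\min_{i\in I}q_i\qquad(1\le|I|\le k).$$
These integrals are invariant, so $k$-congruent patterns have this property. Expanding $z^r$ gives
$$\alpha_i(z^r)=m^{-r}\sum_{j_1,\dots,j_r}\int\min(p_i,p_{j_1},\dots,p_{j_r}).\tag{6}$$
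Equal overlaps up to order $k$ therefore imply $\alpha_i(F)=\beta_i(F)$ for every polynomial $F$ of degree less than $k$.

**Lemma 2** *Let $P,Q$ be patterns, and write $F_+=\max(F,0)$.*

*(i) Suppose that $F\le1$ on $[0,1]$, that $\alpha_i(F)=\beta_i(F)$ for all $i$, and that $\alpha(F)>0$. If $\alpha(F_+/z)\le W$ and $\beta(F_+/z)\le W$, then $S(P,Q)\ge\alpha(F)^2/W$.*

*(ii) For every $T>0$,*
$$S(P,Q)\ge\frac1{m^2T}\sum_i\min\{\alpha_i(z<T),\beta_i(z<T)\}.$$

**Proof** (i) Put
$$H(x)=\int_{\{t:z>0\}}F_+(z)\,dt,\qquad u_i(x)=\int_0^{p_i(x)}F_+(z)\,dt.$$
Then $u_i\le\min(p_i,H)$, $\int H=\alpha(F_+/z)\le W$, and $\int u_i\ge(\alpha_i(F))_+$. Define $H'$ and $v_i$ similarly from $Q$. Apply Lemma 1 with $a=H'(y)/W$ and $b=H(x)/W$. Its $i$th integrand is at least $u_i(x)v_i(y)/W$. By convexity,
$$S\ge\frac1{mW}\sum_i(\alpha_i(F))_+^2\ge\frac{\alpha(F)^2}W.$$

(ii) Let $D_i$ be the set of $x$ at which fewer than $mT$ indices $j$ satisfy $p_j(x)\ge p_i(x)$. Each point lies in fewer than $mT$ of these sets, and $\int_{D_i}p_i\ge\alpha_i(z<T)$. Define $D'_i$ from $Q$. Discard the indices for which $\int_{D_i}p_i$ or $\int_{D'_i}q_i$ vanishes. For the others, let $\hat p_i,\hat q_i$ be the conditional densities on $D_i,D'_i$. Apply Lemma 1 with
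$$a=\frac1{mT}\sum_i\mathbf 1_{D_i}(x)\hat q_i(y),\qquad b=\frac1{mT}\sum_i\hat p_i(x)\mathbf 1_{D'_i}(y).$$
Its $i$th integral is at least $(mT)^{-1}\min(\int_{D_i}p_i,\int_{D'_i}q_i)$. ∎

Lemma 2 supplies one way of matching for each moment of $\alpha$. The next proof shows that they cannot all be poor.

**Theorem 2** *Let $2\le k\le m$, and let $P,Q$ have equal overlaps up to order $k$. Then*
$$S(P,Q)\ge m^{-\theta_k}/16.\tag{7}$$
*Moreover, for $2\le\ell\le k$ and $n=\lfloor(k-1)/(\ell-1)\rfloor$,*
$$S(P,Q)\ge\frac1{n^2}\min\Big\{\frac1{4\ell},\ \frac1{16}\Big(\frac{n^4}m\Big)^{\theta_\ell}\Big\}.\tag{8}$$

**Proof** With $z=\sin^2u$, the Fejér kernel $\omega_1(z)=(\sin(nu)/(n\sin u))^2$ is a polynomial of degree $n-1$ in $z$. It satisfies $\omega_1(0)=1$, and on $[0,1]$ we have $0\le\omega_1\le1$ and $z\omega_1\le n^{-2}$. Markov's inequality states that $\|F'\|_\infty\le2D^2\|F\|_\infty$ on $[0,1]$ for polynomials of degree $D$. Applied to $\omega_1-1/2$, it gives $1-\omega_1\le n^2z$. Hence $\omega=\omega_1^{\ell-1}$ satisfies
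$$0\le\omega\le1,\qquad 1-\omega\le\ell n^2z,\qquad (n^2z)^{\ell-1}\omega\le1.\tag{9}$$
For $0\le r<\ell$, the polynomial $z^r\omega$ has degree at most $n(\ell-1)<k$. Its integrals against $\alpha_i$ and $\beta_i$ therefore agree. Put $M_r=\alpha(z^r\omega)$.

If $M_0\le1/2$, apply Lemma 2(i) with $F=1-\omega$ and $W=\ell n^2$. It gives $S\ge1/(4\ell n^2)$, as required.

Assume now that $M_0>1/2$. All $M_r$ are then positive. Set
$$\rho_r=M_r/M_{r-1}\quad(1\le r<\ell),\qquad\rho_\ell=n^{-2}.$$
We have $\mathbf 1\{z<T\}\ge(1-z/T)\,\omega$. Lemma 2(ii) with $T=2\rho_1$ therefore gives
$$S\ge\frac{M_0-M_1/T}{mT}\ge\frac1{8m\rho_1}.\tag{10}$$

For $1\le r\le\ell-2$, take
$$F=\omega\cdot\Big(\frac z{\rho_{r+1}}\Big)^r\Big(r+1-\frac{rz}{\rho_{r+1}}\Big).$$
Here $F\le1$, since $t^r(r+1-rt)\le1$ for $t\ge0$. For $r=\ell-1$, take $F=\omega\cdot(z/\rho_\ell)^r$, which is at most $1$ by Eq. 9. In both cases $\alpha(F)=M_r/\rho_{r+1}^r$, and Lemma 2(i) applies with $W=(r+1)M_{r-1}/\rho_{r+1}^r$. Since $M_r=M_0\rho_1\cdots\rho_r$, we obtain
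$$(\rho_1\cdots\rho_r)\rho_r\le2(r+1)S\rho_{r+1}^r,\qquad1\le r<\ell.\tag{11}$$

Put $\xi_r=n^2\rho_r\,r/(r+1)$ and $\delta=2en^2S$. Since $(1+\frac1{r+1})^r\le e$, Eq. 11 implies
$$(\xi_1\cdots\xi_r)\xi_r\le\delta\,\xi_{r+1}^r.$$
Take the numbers $\gamma_r$ of order $\ell$, and let $\eta_r=\log\xi_r-\gamma_r\log\delta$. By Eq. 3,
$$(\eta_1+\dots+\eta_r)+\eta_r\le r\eta_{r+1},\qquad1\le r<\ell.$$
If $\eta_1>0$, induction makes every $\eta_r$ positive. But $\eta_\ell=\log(\ell/(\ell+1))<0$. Hence $\xi_1\le\delta^{\gamma_1}$, and Eq. 10 yields
$$1\le8m\rho_1S\le\frac{8m}{en^4}\,\delta^{1/\theta_\ell}.$$
Thus $\delta\ge(e/8)(n^4/m)^{\theta_\ell}$, which proves Eq. 8.

When $\ell=k$, we have $n=1$, $\omega=1$ and $M_0=1$. Only the second case occurs, and it gives Eq. 7. ∎

## 4. Construction of congruent patterns with a small score

We build patterns from weighted subsets of $[m]$, called blocks. A block records which events are present in a region of feature space.

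**Lemma 3** *Let $\mathcal A,\mathcal B$ be finite lists of blocks with nonnegative rational weights. Suppose that, for $1\le|I|\le k$, the total weight of the blocks containing $I$ is the same in both lists, and equals $1$ when $|I|=1$. Assign costs $\varphi\ge0$ to the entries so that*
$$|A\cap B|\le\varphi(A)+\varphi(B)\qquad(A\in\mathcal A,\ B\in\mathcal B).$$
*Let $\Phi$ be the sum of weight times cost over both lists. For every $\varepsilon>0$, there are $k$-congruent patterns of smooth positive densities with $S(P,Q)\le\Phi/m+\varepsilon$.*

**Proof** Split the blocks into copies of one common weight $w$. Add empty blocks of cost zero so that the lists $A_1,\dots,A_N$ and $B_1,\dots,B_N$ have equal length. Let $\psi_t$ be translates of one smooth radial bump of mass $w$, supported in the balls of radius $1/4$ about $(t,0,\dots,0)$. Define
$$p_i=\sum_{t:\,i\in A_t}\psi_t,\qquad q_i=\sum_{t:\,i\in B_t}\psi_t.$$

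Fix $I$ with $|I|\le k$. By inclusion–exclusion, each nonempty $J\subset I$ occurs equally often as $A_t\cap I$ and as $B_t\cap I$. The same then holds for $J=\emptyset$. Thus a permutation of the bumps carries $p_i$ to $q_i$ for all $i\in I$.

Adjacent bumps can be exchanged by a twist about their midpoint. Rotate the first two coordinates by an angle depending smoothly on the distance from the midpoint, equal to $\pi$ up to distance $3/4$ and to $0$ from distance $1$ onward. This transformation preserves volume and fixes the other bumps. Such exchanges generate all permutations, so the patterns are $k$-congruent.

For any $h$, the densities $h\psi_s$ have disjoint supports. Where $h\psi_s$ and $\psi_t$ are both positive,
$$\sum_i\min(hp_i,q_i)=|A_s\cap B_t|\min(h\psi_s,\psi_t)\le\varphi(A_s)h\psi_s+\varphi(B_t)\psi_t.$$
Elsewhere the sum vanishes. Integration gives $S\le\Phi/m$.

Finally, take a smooth positive density that is constant on a ball containing all the twists. Every twist preserves it. Mixing it into all events with weight $\varepsilon/4$ preserves congruence and changes $S$ by at most $\varepsilon$. ∎

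The pairwise case already has a simple example. For $1\le s\le m$, let $\lambda=(s-1)/(m-1)$. Let $\mathcal A$ consist of all singletons, each of weight $1-\lambda$, and of $[m]$ with weight $\lambda$. Let $\mathcal B$ consist of all $s$-sets, with equal weights summing to $m/s$. In both lists, each index has weight $1$ and each pair has weight $\lambda$. Give cost $0$ to the singletons of $\mathcal A$, cost $s-1$ to its full block, and cost $1$ to the blocks of $\mathcal B$. Then
$$\sigma_2(m)\le\frac1s+\frac{(s-1)^2}{m(m-1)}.\tag{12}$$
Taking $s=\lceil m^{2/3}\rceil$ gives $\sigma_2(m)\le3m^{-2/3}$. For $m=25$, the number of events used in [2], the choice $s=7$ gives $\sigma_2(25)<0.21$.

Higher orders require blocks of several sizes whose intersections are small. Write $(s)_r=s(s-1)\cdots(s-r+1)$ and $\Lambda=k\log(em/k)$. A *design of size $s$* will mean a rational probability distribution on $s$-subsets $A$ of $[m]$ such that
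$$\Pr(I\subset A)=(s)_{|I|}/(m)_{|I|}\qquad(|I|\le k).$$
Its blocks are the sets of positive probability. The next proof reduces supports as in Koller and Megiddo [14].

**Lemma 4** *Let $1\le k\le m$. Given at most $k+1$ sizes $s_j\in[m]$, there are designs of these sizes such that*
$$|A\cap B|\le2s_js_r/m+6\Lambda\tag{13}$$
*whenever $A$ and $B$ are blocks of designs $j$ and $r$, with $j\ne r$.*

**Proof** A design is a nonnegative solution of $\sum_{r\le k}\binom mr\le e^\Lambda$ rational linear equations. The uniform distribution is a solution. Hence there is a basic feasible solution, which is rational and has at most $e^\Lambda$ blocks.

Choose one for each size, and relabel the designs by independent uniform permutations of $[m]$. For blocks of sizes $s,s'$ from different designs,
$$\mathbb E\,2^{|A\cap B|}=\sum_{t=0}^s\binom st\frac{(s')_t}{(m)_t}\le(1+s'/m)^s\le e^{ss'/m}.$$
There are at most $(k+1)^2e^{2\Lambda}\le e^{4\Lambda}$ such pairs. For some relabeling, the sum of $2^{|A\cap B|}e^{-ss'/m}$ over all pairs is therefore at most $e^{4\Lambda}$. Taking the logarithm of each term gives Eq. 13. ∎

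We now place designs of increasing size alternately in the two lists. Interpolation weights make the lists agree up to order $k$. This device, and the quadratic spacing used for the largest sizes, come from dual polynomials [15]. The factors $\tau^{\gamma_j}$ below make all layers contribute the same power of $m$ to the score.

**Theorem 3** *Under the assumptions of Theorem 1, there are $k$-congruent patterns of smooth positive densities with $S(P,Q)\le CK^{4\theta_k-2}m^{-\theta_k}$.*

**Proof** We take $m_0$ large enough for the estimates below, and in particular for $L\ge2$.

*Sizes.* Put $\ell=\min(k,L)$, so that $K=k/\ell$. Let $\tau=(K^4/m)^{\theta_k}$. Our target is $S\le C\tau/K^2$. We have
$$\tau\le m^{-1/4},\qquad\tau^{\gamma_1}=\frac{K^4}{m\tau}\ge m^{-2/5}.$$
For $1\le j\le k$, define
$$\nu_j=\frac m{18k^2}\Big(\frac j{j+1}\Big)^4\tau^{\gamma_j},\qquad N_j=\lceil\nu_j\rceil,\qquad G_j=\begin{cases}\ell^2,&j\le\ell,\\9j^2,&j>\ell.\end{cases}$$
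Set $n_j=G_jN_j$, $n_0=0$ and $s_j=n_j+1$. The $\nu_j$ increase, and
$$\nu_1\ge m^{11/35}/288\ge\max(k,11).$$

For $1\le j\le\ell$ with $j<k$, we have $\gamma_j-\gamma_{j+1}\ge1/(e\,\ell!)\ge(\ell+1)/(e\log m)$. Therefore
$$N_j/N_{j+1}\le(1+1/\nu_1)e^{-(\ell+1)/11}\le e^{-\ell/11}.\tag{14}$$
It follows that the $n_j$ increase strictly. Also $s_k\le m/2+9k^2+1\le m$. The definitions give
$$c\,m\tau^{\gamma_j}/K^2\le s_j\le Cj^2m\tau^{\gamma_j}/K^2\qquad(j\ge1).\tag{15}$$
Since $1-\gamma_2=2/E_k$, we obtain in particular
$$s_1\ge\frac{cK^2}\tau,\qquad\frac{s_1s_2}m\ge c\Big(\frac m{K^4}\Big)^{2/(2E_k-1)}\ge c\,m^{6/35}\ge c\Lambda.\tag{16}$$

*Weights.* Let $w_0=1$ and, for $j\ge1$,
$$w_j=\prod_{1\le r\le k,\ r\ne j}\frac{n_r}{|n_r-n_j|}.$$
Lagrange interpolation at $0$ from the nodes $n_1,\dots,n_k$ gives
$$\sum_{j=0}^k(-1)^jw_jF(n_j)=0\qquad(\deg F<k).\tag{17}$$
In particular, the even and odd weights have a common sum $Z\ge1$.

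Take the designs of Lemma 4, and scale design $j$ to total weight $mw_j/(Zs_j)$. Put it in $\mathcal A$ for even $j$ and in $\mathcal B$ for odd $j$. Its blocks containing a given $r$-set, $1\le r\le k$, have total weight
$$\frac{w_j}Z\,\frac{(n_j)_{r-1}}{(m-1)_{r-1}}.$$
By Eq. 17, the lists satisfy the weight conditions of Lemma 3.

*Estimate of the weights.* We claim that
$$w_j\le C\prod_{1\le r<j}N_r/N_j\qquad(1\le j\le k).\tag{18}$$
Suppose first that $j\le\ell$. Then $w_j$ equals the product in Eq. 18 times $\prod_{r\ne j}(1-t_r)^{-1}$, where $t_r=\min(n_r/n_j,n_j/n_r)$. Eq. 14 gives
$$t_r\le e^{-\ell/11}\min(1,\ell^2/r^2).$$
Thus $t_r\le e^{-2/11}$ and $\sum_rt_r\le2\ell e^{-\ell/11}\le C$, which proves the claim in this case.

Suppose next that $j>\ell$. Since the $N_r$ are nondecreasing,
$$w_j\le\prod_{r<j}\frac{N_r}{N_j}\ \prod_{r\ne j}\frac{G_r}{|G_r-G_j|}.$$
Using $\ell!\ge(\ell/e)^\ell$ and $e^2<8$, we have
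$$\prod_{r\le\ell}\frac{G_r}{G_j-G_r}\le\Big(\frac{\ell^2}{8j^2}\Big)^\ell\le\frac{(\ell!)^2}{j^{2\ell}}\le\prod_{r\le\ell}\frac{r^2}{j^2-r^2}.$$
The whole product involving $G$ is therefore at most $\prod_{r\ge1,\,r\ne j}r^2/|r^2-j^2|$. Euler's product for the sine shows that this equals $2$. This proves Eq. 18.

Replacing each $N_r$ by $\nu_r$ in Eq. 18 costs a factor of at most $(1+1/\nu_1)^k\le e$. Also,
$$\prod_{1\le r<j}\frac{r/(r+1)}{j/(j+1)}\le\frac ej.$$
Eq. 3 with $r=j-1$ now gives
$$w_j\le Cj^{-4}\tau^{1-\gamma_{j-1}}.\tag{19}$$

*Costs.* Give the blocks of design $j$ the cost $\varphi_j$, where
$$\varphi_0=0,\qquad\varphi_1=1,\qquad\varphi_j=Cs_{j-1}s_j/m\quad(j\ge2).$$
The blocks of design $0$ are singletons. Together with Eqs. 13 and 16, this shows that a block of design $j$ meets any block of an earlier design in at most $\varphi_j$ points, for a suitable $C$. Hence Lemma 3 applies. By Eqs. 15, 16 and 19,
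$$\frac\Phi m\le\frac{w_1}{s_1}+C\sum_{j=2}^k\frac{w_js_{j-1}}m\le\frac{C\tau}{K^2}\Big(1+\sum_{j\ge2}j^{-2}\Big).$$
Take $\varepsilon=\tau/K^2$ in Lemma 3. ∎

**Proof of Theorem 1** Theorem 3 gives the upper bound. If $k\le L+2$, then $K\le2$, and Eq. 7 gives the lower bound.

Otherwise apply Eq. 8 with $\ell=L+2$. Then $K/8\le n\le K$. For large $m$ we have $(n^4/m)^{\theta_\ell}\le m^{-1/4}\le1/\ell$, so the second term attains the minimum. By the choice of $L$,
$$0\le\theta_\ell-\theta_k\le E_k-E_\ell\le2/\ell!<2/\log m.$$
Thus $(n^4/m)^{\theta_\ell}\ge e^{-2}(n^4/m)^{\theta_k}$, and the lower bound follows. ∎

For larger orders we have a weaker estimate. It suffices to determine when a structure guarantees a fixed positive score.

**Theorem 4** *For all $1\le k\le m$,*
$$\frac km\le\sigma_k(m)\le16\sqrt{\frac km\log\frac{em}k}.$$
*Hence, for $k=k(m)$, we have $\sigma_k(m)\to0$ if and only if $k/m\to0$.*

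**Proof** Matching any $k$ events exactly gives the lower bound. For the upper bound, note that $1\le\Lambda\le m$, and let $s=\lceil\sqrt{m\Lambda}\rceil$. Take two designs of size $s$ from Lemma 4, each scaled to total weight $m/s$. Their blocks meet in at most $8s^2/m$ points. Give this cost to the first list and cost zero to the second. Lemma 3 yields $\sigma_k(m)\le8s/m\le16\sqrt{\Lambda/m}$. ∎

## 5. Comparison of $f$-divergences

The structures of [2] use a single divergence $\int q\,g(p/q)$, or a function of one. Let $\sigma_g(m)$ be the infimum of $S(P,Q)$ over patterns whose divergence matrices are finite and equal. The next theorem covers all seven examples listed in [2].

**Theorem 5** *(i) For Bhattacharyya distance, Hellinger distance, total variation and Jensen–Shannon divergence,*
$$\tfrac14m^{-2/3}\le\sigma_g(m)\le3m^{-2/3}.$$

*(ii) Let $g:(0,\infty)\to\mathbb R$ be convex, with $g(1)=0$ and $g(t)/t+g(1/t)\to\infty$ as $t\to\infty$. Then $\sigma_g(m)=1/m$. This includes KL-divergence, symmetric KL-divergence and Pearson divergence.*

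**Proof** (i) The upper bound follows from the example of Eq. 12. For the lower bound, each of these measures determines $\int\kappa(p,q)$, where $\kappa(u,v)$ is $\sqrt{uv}$, $\min(u,v)$, or
$$\frac{(u+v)\log(u+v)-u\log u-v\log v}{2\log2}=\int_0^\infty\frac{(1-e^{-tu})(1-e^{-tv})}{2t^2\log2}\,dt.$$
The last identity holds because both sides vanish on the axes and have the same mixed derivative. All three kernels are positive semidefinite and nondecreasing in each argument, and they satisfy $\kappa(u,u)=u$. In particular, $\kappa(u,v)\ge\min(u,v)$.

Put
$$u_i=\frac1m\sum_j\kappa(p_i,p_j),\qquad H=\frac1m\sum_iu_i,\qquad\mu_i=\int u_i,\qquad M=\int H>0.$$
Define $v_i,H'$ from $Q$. They have the same integrals $\mu_i,M$. By Eq. 6, $\alpha_i(z)\le\mu_i$ and $\beta_i(z)\le\mu_i$. Both $\alpha_i(z<T)$ and $\beta_i(z<T)$ are therefore at least $1-\mu_i/T$. Lemma 2(ii) with $T=2M$ gives
$$S\ge1/(4mM).\tag{20}$$

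The Cauchy–Schwarz inequality for $\kappa$ gives $u_i^2\le p_iH$ and $v_i^2\le q_iH'$. Consider the probability densities
$$U_i=p_i(x)H'(y)/M,\qquad V_i=H(x)q_i(y)/M.$$
They satisfy $\iint\sqrt{U_iV_i}\ge\mu_i^2/M$. Since $\iint\max(U_i,V_i)\le2$, Cauchy–Schwarz gives $\iint\min(U_i,V_i)\ge\mu_i^4/(2M^2)$. Lemma 1 and convexity yield $S\ge M^2/2$. Multiplying this by the square of Eq. 20 gives $S^3\ge1/(32m^2)$, which proves (i).

(ii) We already know that $S\ge1/m$. Take densities $\psi_0,\dots,\psi_m$ with disjoint supports. For $0<\lambda\le1$, let
$$p_i^\lambda=(1-\lambda)\psi_i+\frac\lambda m\sum_{j=1}^m\psi_j.$$
Every off-diagonal divergence of this pattern equals
$$D(\lambda)=v\,g(u/v)+u\,g(v/u),\qquad v=\lambda/m,\quad u=1-\lambda+v.$$
The function $D$ is continuous and nonnegative, with $D(1)=0$ and $D(\lambda)\to\infty$ as $\lambda\to0$. Given $0<\varepsilon<1$, choose $\lambda$ with $\varepsilon D(\lambda)=D(\varepsilon)$. The patterns
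$$p_i=p_i^\varepsilon,\qquad q_i=(1-\varepsilon)\psi_0+\varepsilon p_i^\lambda$$
then have equal matrices. Their events lie within $2\varepsilon$ in $L^1$ of $\psi_i$ and $\psi_0$, respectively. For any $h$, disjointness gives $\sum_i\int\min(h\psi_i,\psi_0)\le1$. Hence $S(P,Q)\le1/m+4\varepsilon$. ∎

**Table 2:** Worst-case score guaranteed by equal structures

| Measures used | Guaranteed score |
|---|---|
| None | $1/m$ |
| KL, symmetric KL, or Pearson | $1/m$ |
| Bhattacharyya, Hellinger, total variation, or Jensen–Shannon | $\Theta(m^{-2/3})$ |
| All invariant measures of two events | $\Theta(m^{-2/3})$ |
| All invariant measures of $k$ events, $k\ge2$ fixed | $\Theta(m^{-\theta_k})$ |

Table 2 summarizes the comparison. Bhattacharyya distance and symmetric KL-divergence performed similarly in the experiments of [2], where every event was a single Gaussian. Our examples are not single Gaussians, so they do not conflict with those experiments.

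## 6. Conclusions

For arbitrary densities in dimension at least two, invariant measures of a fixed number $k\ge2$ of events guarantee a matching score of exact order $m^{-\theta_k}$. Among pairwise measures, Bhattacharyya distance is already optimal up to a constant factor. Each higher order improves the exponent, but no fixed order takes it below $e/(2e-1)$. A stronger guarantee at fixed order must therefore come from restrictions on the distributions. The exact order of $\sigma_k(m)$ for $m^{1/7}\ll k\ll m$ remains open.
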